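# Smooth Contextual Bandits without Regular Decision Regions or Self-Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-armed contextual bandits on $[0,1]^d$ with $\beta$-Hölder rewards and margin exponent $\alpha\in(0,1]$. For differentiable rewards, the known optimal regret bounds assume that the regions where each arm is best are geometrically regular. Algorithms that adapt to an unknown $\beta$ further assume that the rewards are self-similar. We remove both assumptions. When the context density is bounded below, we show that the minimax regret is $T^{(\beta+D)/((2+\alpha)\beta+D)}$ up to logarithmic factors, where $D=d-\min(1,\alpha\beta)$. This is the familiar rate if $\alpha\beta\le1$, and it is polynomially larger otherwise. We then give an efficient algorithm that attains this rate without knowing $\alpha$ or $\beta$ whenever $\alpha\beta\le\max(1/2,d-1)$. If the arms tie with probability zero and $1/\alpha$ is an integer, the same algorithm traces the entire Pareto frontier of adaptation. The analysis rests on a new count of the cells in which a smooth function with a margin can be small.

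## 1. Introduction

We study contextual bandits whose expected rewards are smooth functions of the context. Smoothness allows a learner to pool observations from nearby contexts. In a clinical trial, for example, the outcome of one patient is informative about similar patients. The smoother the rewards, the wider the neighborhood over which pooling is safe.

For a known Hölder exponent $\beta\le1$ and margin exponent $\alpha$, the minimax regret is of order $T^{\zeta_0}$ (Rigollet & Zeevi, 2010; Perchet & Rigollet, 2013), where
$$\zeta_0=1-\frac{\beta(1+\alpha)}{2\beta+d}.$$

Two difficulties arise beyond this case. First, a good learner samples an arm only where it might be optimal, and this set may be too thin to support local polynomial regression. Hu et al. (2022) reach the exponent $\zeta_0$ for $\beta>1$ by assuming that the optimal decision regions are *regular*. Second, $\beta$ is rarely known. Gur et al. (2022) show that adapting to it is impossible in general, and they recover the known-smoothness rate by assuming that the rewards are *self-similar*.

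To our knowledge, two questions have therefore remained open for the class defined by smoothness and margin alone. What is the minimax regret when $\beta>1$? And what is the price of not knowing $\beta$? Our contributions are as follows.

1. We determine the minimax regret for every $\beta>0$ and $\alpha\in(0,1]$, for context densities bounded below (Theorem 4.1). Regularity is unnecessary if $\alpha\beta\le1$ and changes the rate otherwise. For instance, with uniform contexts, $\alpha=1$ and $\beta>1$, the exponent is $\frac{\beta+d-1}{3\beta+d-1}$ and not $\frac{d}{2\beta+d}$.

2. We give an algorithm that needs only an upper bound on $\beta$. It is minimax optimal up to logarithmic factors, simultaneously over all classes with $\alpha\beta\le\max(1/2,d-1)$ (Theorem 4.2).

3. For instances without ties and integer $1/\alpha$, we prove matching upper and lower bounds on the price of adaptation (Theorems 4.2 and 4.3). For $\alpha=1$ and $d\ge2$, adaptation over $\beta\in(0,\gamma]$ is free exactly when $\gamma\le(11+8\sqrt2)(d-1)$.

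4. Technical highlight: the margin condition bounds the *volume* on which the arms are close, but regret depends on the *number of cells* that meet this set. We pass from the first quantity to the second with no geometric assumption (Lemma 5.2).

## 2. Preliminaries

**Notations.** A *cell of depth $k$* is one of the $2^{kd}$ dyadic cubes of side $2^{-k}$ that partition $[0,1]^d$. Constants $c,C>0$ may depend on $d$, on the parameters of the problem class, and on the smoothness cap $\gamma$ introduced below. They never depend on the horizon $T$, the budget $B$ or the instance. The notation $\tilde O$ hides such constants and powers of $\ln T$. Throughout, $T$ exceeds a constant of this kind.

### 2.1 Problem Formulation

**Protocol.** The triples $(X_t,R_{t,1},R_{t,2})\in[0,1]^d\times[0,1]^2$, for $t=1,\dots,T$, are i.i.d. In round $t$ the learner sees $X_t$, pulls an arm $A_t\in\{1,2\}$ and observes $R_{t,A_t}$. Let $f_i(x)=\mathbb E[R_{t,i}\mid X_t=x]$ and $g=f_1-f_2$.

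**Performance metric.** The regret is
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Big(\max_if_i(X_t)-f_{A_t}(X_t)\Big).$$
Round $t$ contributes at most $|g(X_t)|$.

**Problem classes.** Let $r=\lceil\beta\rceil-1$. The class $\mathcal P(\beta,\alpha)$, with constants $L,p_0,C_0>0$, consists of the instances that satisfy three conditions.

- *Smoothness.* Each $f_i$ is $r$ times continuously differentiable, and every partial derivative $\partial f_i$ of order $r$ satisfies $|\partial f_i(x)-\partial f_i(y)|\le L\|x-y\|_\infty^{\beta-r}$.
- *Density.* The context has a density that is at least $p_0$ on $[0,1]^d$.
- *Margin.* $\Pr(0<|g(X)|\le\delta)\le C_0\delta^\alpha$ for all $\delta>0$.

The *tie-free* subclass $\mathcal P^\circ(\beta,\alpha)$ also requires $\Pr(g(X)=0)=0$.

### 2.2 Existing Results

**Known smoothness.** The results quoted in Section 1 also assume that the density is bounded above. The regularity assumption of Hu et al. (2022) asks that the region where an arm is optimal fill a constant fraction of every small ball centered in that region.

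For $\beta\ge1$, only $\alpha\le1$ is of interest. A larger $\alpha$ forces one arm to be optimal everywhere (Perchet & Rigollet, 2013; Gur et al., 2022).

**Unknown smoothness.** Gur et al. (2022) exhibit pairs of classes on which no policy is simultaneously rate-optimal. Their positive result requires self-similarity, which is a lower bound on the bias of local approximations.

## 3. Algorithm

The algorithm takes a cap $\gamma\ge\beta$ and an *audit budget* $B\ge0$. It has $H=\lceil\log_2T\rceil$ levels, and level $\ell$ works at accuracy $a_\ell=2^{-\ell}$.

To *explore* in round $t$ means to pull a uniformly random arm and form a label $Y_t$. The label is $2R_{t,1}$ if arm 1 is drawn and $-2R_{t,2}$ otherwise, so that $\mathbb E[Y_t\mid X_t]=g(X_t)$.

**Local learners.** Each level has one learner for every cell $Q$ of depth $0,\dots,H$. Rescale $Q$ to the unit cube, and let $\phi(x)\in[0,1]^\nu$ list the monomials of degree at most $\lceil\gamma\rceil-1$ in the rescaled coordinates. The learner stores
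$$\Sigma=I+\sum_s\phi(X_s)\phi(X_s)^\top,\qquad \hat\theta=\Sigma^{-1}\sum_s\phi(X_s)Y_s,$$
where the sums run over the labels it has received. When consulted at $x$, it *abstains* if $\|\phi(x)\|_{\Sigma^{-1}}>a_\ell/\ln T$. Otherwise it *predicts* $\phi(x)^\top\hat\theta$.

> **Algorithm 1: AuditCascade$(B)$**
>
> **Initialization.** Set the depths $k_1=\dots=k_H=0$ and the quotas $m_\ell=Ba_\ell$. Draw independent coins $\xi_{\ell,s}\sim\mathrm{Bernoulli}(\min(1,m_\ell/s))$ for $\ell\le H$ and $s\le T$. All learners start inactive, and activation is permanent.
>
> **In round $t$,** go through the levels $\ell=1,\dots,H$. Suppose this is the $s$-th round to reach level $\ell$. Only the level-$\ell$ learners whose cells contain $X_t$ take part.
>
> 1. Activate the learner of depth $k_\ell$, called the *main learner*. For each depth $k$, also activate the learner of depth $k$ if $\xi_{\ell,s}=1$, or if level $\ell$ has fewer than $\lfloor m_\ell\rfloor$ active learners of depth $k$ in total.
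> 2. Consult the active learners.
> 3. If the main learner and some deeper learner both predict, and their predictions differ by more than $a_\ell$, raise an *alarm* and increase $k_\ell$ by one.
> 4. If there was an alarm or an abstention, explore, give $Y_t$ to the learners that abstained, and end the round.
> 5. Otherwise let $v$ be the main prediction. If $|v|>2a_\ell$, pull arm 1 when $v>0$ and arm 2 when $v<0$, and end the round. If $|v|\le2a_\ell$, pass to the next level.
>
> If every level passes, pull arm 1.

Each level pools data over cells that are as large as the evidence permits. A few smaller cells are *audited* by learners of their own, and a disagreement shows that the pooling is too coarse.

A learner receives only the labels that it asked for. Hence, between alarms, the main learners of a level evolve independently of that level's coins. Our analysis relies on this property. Each round consults $O(\ln^2T)$ learners of constant dimension.

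## 4. Main Results

Define
$$D=d-\min(1,\alpha\beta),\qquad u=\frac{\beta}{\beta+D}\in(0,1],\qquad \zeta=\frac1{1+(1+\alpha)u},\qquad \kappa=1+\alpha u .$$
Then $\zeta=\zeta_0$ if $\alpha\beta\le1$, and $\zeta>\zeta_0$ otherwise. Our lower bounds hold for every $L>0$, every $p_0\le1/2$ and all sufficiently large $C_0$.

**Theorem 4.1 (Minimax regret).** *Let $\beta>0$ and $0<\alpha\le1$. With $B=0$ and initial depths computed from $\beta$ and $L$, Algorithm 1 has regret $\tilde O(T^\zeta)$ on $\mathcal P(\beta,\alpha)$. Conversely, every policy has regret at least $cT^\zeta$ on some instance in $\mathcal P^\circ(\beta,\alpha)$.*

**Theorem 4.2 (Unknown smoothness).** *Run Algorithm 1 with $B\ge1$. For all $\beta\in(0,\gamma]$ and $\alpha\ge0$,*
$$\mathrm{Reg}(T)\le\begin{cases}\tilde O\big(T^\zeta+B+T/B\big)&\text{on }\mathcal P(\beta,\alpha),\\[2pt] \tilde O\big(T^\zeta+B+T/B^{\kappa}\big)&\text{on }\mathcal P^\circ(\beta,\alpha).\end{cases}$$

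**Theorem 4.3 (Price of adaptation).** *Let $0<\alpha\le1$ and $\beta,\gamma>0$. Suppose that $1/\alpha$ is an integer, or $\alpha\gamma\le1$, or $\alpha\beta>1$. If a policy has regret at most $B$ on all of $\mathcal P^\circ(\gamma,\alpha)$, where $B\ge1$, then on some instance in $\mathcal P^\circ(\beta,\alpha)$ its regret is at least $c\,(T^\zeta+T/B^\kappa)$.*

**The Pareto frontier.** Let $1/\alpha$ be an integer, and fix finitely many smoothness exponents. Given any policy, let $B$ be the smallest of its worst-case regrets on the corresponding tie-free classes. By Theorems 4.2 and 4.3, AuditCascade$(B)$ does as well as that policy on every one of these classes, up to logarithmic factors.

For fixed $\alpha$, say that *adaptation is free on $(0,\gamma]$* if one policy has regret $\tilde O(T^{\zeta})$ on $\mathcal P^\circ(\beta,\alpha)$ for all $\beta\le\gamma$ and all class constants.

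**Corollary 4.4.**

1. *AuditCascade$(\sqrt T)$ has regret $\tilde O(T^\zeta)$ on every class $\mathcal P(\beta,\alpha)$ with $\beta\le\gamma$ and $\alpha\beta\le\max(1/2,d-1)$.*
2. *If $0<\alpha\le(\sqrt5-1)/2$, adaptation is free on $(0,\gamma]$ for every $\gamma$ and $d$.*
3. *Let $\alpha=1$. For $d\ge2$, adaptation is free on $(0,\gamma]$ if and only if $\gamma\le(11+8\sqrt2)(d-1)$. For $d=1$, it is free if and only if $\gamma\le(1+2\sqrt2)/4$.*

**Scope of the lower bounds.** The hard instances have uniform contexts whenever $\alpha\beta\le1$ or $1/\alpha$ is an integer. In these cases, which include $\alpha=1$, the results remain tight if the density must also be bounded above. In the remaining case our instances have an unbounded density, and we do not determine the minimax exponent for bounded densities. We also do not know whether $T/B$ can be improved to $T/B^\kappa$ in the presence of ties.

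## 5. Proof Ingredients

This section presents the three lemmas behind the upper bounds. Complete proofs are in the appendix.

Let $\eta(h)=2Ld^rh^\beta$. By Taylor's theorem, on any cell of side $h$ the function $g$ is within $\eta(h)$ of a polynomial of degree at most $r$. The depth that a learner with knowledge of $\beta$ and $L$ would use at level $\ell$ is
$$k_\ell^*=\min\{k\ge0:\ \eta(2^{-k})\le a_\ell/\ln T\}.$$

**Lemma 5.1 (Local learners).** *Each level-$\ell$ learner abstains at most $n_\ell=\lfloor2\nu a_\ell^{-2}\ln^2T\,\ln(1+T)\rfloor$ times. There is an event $\mathcal E$, of probability at least $1-1/T$, on which every prediction by a level-$\ell$ learner of depth at least $k^*_\ell$ is within $a_\ell/2$ of $g(X_t)$, for all $\ell$.*

A cell in which $|g|$ is about $a$ therefore costs about $1/a$ in regret, and we need to count such cells.

For $\beta\le1$, the function $g$ is nearly constant on a cell of side $a^{1/\beta}$, so the count follows directly from the margin condition. For $\beta>1$, the set $\{|g|\le a\}$ may occupy a tiny part of each cell that it meets.

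**Lemma 5.2 (Counting cells).** *Consider an instance in $\mathcal P(\beta,\alpha)$. Let $h=2^{-k}$ and $a\ge16\eta(h)$. The number of depth-$k$ cells that meet $\{a/2<|g|\le a\}$ is at most*
$$C\big(a^\alpha h^{-d}+h^{-D}\ln^2(2/h)\big).$$
*For a tie-free instance, the same bound holds for the cells that meet $\{|g|\le a\}$.*

**Technical highlight.** The difficult cells contain both small and much larger values of $|g|$. Along many axis-parallel lines through such a cell, $|g|$ changes by a constant factor. If this happens often on a short interval, then $g$ has many critical points there, and Rolle's theorem forces $g$ to be small on the whole interval. The margin condition limits the total length of these intervals.

It remains to control the damage done while the pooling is too coarse. Level $\ell$ makes an *error* in round $t$ if it reaches step 5 and $|v-g(X_t)|>2a_\ell$. Let $V_\ell$ be the number of rounds that reach level $\ell$.

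**Lemma 5.3 (Audits).** *Let $B>0$ and $k_\ell^*\le H$. The errors of level $\ell$ can be divided into early and late errors with the following properties. On $\mathcal E$, each cell of depth $k_\ell^*$ contains at most $Hn_\ell$ early errors. The number $G_\ell$ of late errors satisfies*
$$a_\ell\,\mathbb E[G_\ell\mathbf 1_{\mathcal E}]\le H\,\mathbb E[V_\ell]/B.$$

Early errors cost about as much as the exploration that is needed when $\beta$ is known. Late errors cost $\tilde O(T/B)$ because $V_\ell\le T$.

Without ties we gain more. The levels with $a_\ell\gtrsim B^{-u}$ can audit every relevant cell, and the remaining levels see only about $Ta_\ell^\alpha$ rounds. This gives the term $T/B^{1+\alpha u}$.

## 6. Related Work

The closest works are Hu et al. (2022) and Gur et al. (2022), discussed above. Self-similarity conditions are also used for adaptation by Qian & Yang (2016), Cai et al. (2024) and Ma & Cai (2026). Our lower bounds follow the hypercube scheme of Audibert & Tsybakov (2007) and Rigollet & Zeevi (2010), and the single-perturbation scheme of Gur et al. (2022). The additional ingredient for $\alpha\beta>1$ is a thin optimal region along a face of the cube.

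For continuum-armed bandits, Locatelli & Carpentier (2018) show that adaptation has a cost, and Hadiji (2019) identifies the Pareto frontier. Foster et al. (2020) ask whether model selection is possible in contextual bandits. Marinov & Zimmert (2021) answer negatively for general policy classes.

Several parts of Algorithm 1 have precedents. The cascade of accuracy levels comes from Auer (2002) and Chu et al. (2011), and the abstaining ridge learner from selective sampling (Cesa-Bianchi et al., 2009). Liu et al. (2021) treat local polynomials as misspecified linear models. Updating an estimator only in its own rounds appears in Auer (2002) and, for multi-task bandits, in Wang et al. (2022). Foster et al. (2019) enlarge a model when a test rejects it. Random rechecks of earlier decisions are used against non-stationarity by Auer et al. (2019) and Wei & Luo (2021). Bounding zero sets by applying Rolle's theorem along lines is in the spirit of Yomdin (1984).

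## 7. Conclusion

We determined the minimax regret of smooth contextual bandits without regular decision regions. We also showed that random audits adapt to unknown smoothness without self-similarity, and that on tie-free classes with integer $1/\alpha$ they do so at the optimal price. Three questions remain: the exact exponent for bounded densities when $\alpha\beta>1$ and $1/\alpha$ is not an integer, the frontier in the presence of ties, and the extension to more than two arms.

## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- Audibert, J.-Y. and Tsybakov, A. Fast learning rates for plug-in classifiers. *Annals of Statistics*, 2007.
- Auer, P. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 2002.
- Auer, P., Gajane, P., and Ortner, R. Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*, 2019.
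- Cai, C., Cai, T. T., and Li, H. Transfer learning for contextual multi-armed bandits. *Annals of Statistics*, 2024.
- Cesa-Bianchi, N., Gentile, C., and Orabona, F. Robust bounds for classification via selective sampling. *ICML*, 2009.
- Chu, W., Li, L., Reyzin, L., and Schapire, R. Contextual bandits with linear payoff functions. *AISTATS*, 2011.
- Foster, D., Krishnamurthy, A., and Luo, H. Model selection for contextual bandits. *NeurIPS*, 2019.
- Foster, D., Krishnamurthy, A., and Luo, H. Open problem: Model selection for contextual bandits. *COLT*, 2020.
- Gur, Y., Momeni, A., and Wager, S. Smoothness-adaptive contextual bandits. *Operations Research*, 2022.
- Hadiji, H. Polynomial cost of adaptation for X-armed bandits. *NeurIPS*, 2019.
- Hu, Y., Kallus, N., and Mao, X. Smooth contextual bandits: Bridging the parametric and non-differentiable regret regimes. *Operations Research*, 2022.
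- Liu, Y., Wang, Y., and Singh, A. Smooth bandit optimization: Generalization to Hölder space. *AISTATS*, 2021.
- Locatelli, A. and Carpentier, A. Adaptivity to smoothness in X-armed bandits. *COLT*, 2018.
- Ma, W. and Cai, T. T. Nonparametric bandits with single-index rewards: Optimality and adaptivity. arXiv:2512.24669, 2026.
- Marinov, T. and Zimmert, J. The Pareto frontier of model selection for general contextual bandits. *NeurIPS*, 2021.
- Perchet, V. and Rigollet, P. The multi-armed bandit problem with covariates. *Annals of Statistics*, 2013.
- Qian, W. and Yang, Y. Randomized allocation with arm elimination in a bandit problem with covariates. *Electronic Journal of Statistics*, 2016.
- Rigollet, P. and Zeevi, A. Nonparametric bandits with covariates. *COLT*, 2010.
- Wang, Z., Zhang, C., and Chaudhuri, K. Thompson sampling for robust transfer in multi-task bandits. *ICML*, 2022.
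- Wei, C.-Y. and Luo, H. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. *COLT*, 2021.
- Yomdin, Y. The set of zeroes of an "almost polynomial" function. *Proceedings of the AMS*, 1984.

---

# Appendix

**Outline.** Section A collects basic facts, and Section B proves Lemma 5.1. Section C proves Lemmas 5.2 and 5.3 and the upper bounds. Section D proves the lower bounds, and Section E proves Corollary 4.4.

## A. Basic Definitions and Facts

Draw the contexts, the rewards and the exploratory arms of all rounds in advance, and call them the *data*. Then $Y_t$ is defined for every $t$, whether or not round $t$ explores.

The *stream* of level $\ell$ is the sequence of rounds that reach it. It is a function of the data and of the coins of levels $1,\dots,\ell-1$.

**Fact A.1.** *If a round reaches level $\ell$ with no error at the earlier levels, then $|g(X_t)|\le8a_\ell$. If a level pulls an arm in step 5 without making an error, that arm is optimal.*

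*Proof.* The first claim is trivial for $\ell=1$. For $\ell>1$, level $\ell-1$ passed with $|v|\le2a_{\ell-1}$ and $|v-g(X_t)|\le2a_{\ell-1}$. For the second claim, $|v|>2a_\ell\ge|v-g(X_t)|$ implies that $v$ and $g(X_t)$ have the same sign. ∎

**Fact A.2.** *On $\mathcal E$, if $k_\ell\le k_\ell^*$ initially, then $k_\ell\le k_\ell^*$ in every round.*

*Proof.* Once $k_\ell=k^*_\ell$, both predictions compared in step 3 are within $a_\ell/2$ of $g(X_t)$, so no alarm is raised. ∎

## B. Concentration Bounds

We use Theorem 1 of Abbasi-Yadkori et al. (2011). Let $z_t$ be predictable vectors, let $\varepsilon_t$ be adapted and conditionally $\sigma$-sub-Gaussian, and put $\Sigma_t=I+\sum_{s\le t}z_sz_s^\top$. Then, with probability at least $1-\delta$,
$$\Big\|\sum_{s\le t}z_s\varepsilon_s\Big\|^2_{\Sigma_t^{-1}}\le2\sigma^2\ln\big(\sqrt{\det\Sigma_t}/\delta\big)\quad\text{for all }t.$$

**Proof of Lemma 5.1.** Each abstention multiplies $\det\Sigma$ by more than $1+(a_\ell/\ln T)^2\ge\exp\big(a_\ell^2/(2\ln^2T)\big)$. Since $\det\Sigma\le(\operatorname{tr}\Sigma/\nu)^\nu\le(1+T)^\nu$, there are at most $n_\ell$ abstentions.

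Fix a learner. Let $z_t=\phi(X_t)$ if it abstains in round $t$, and $z_t=0$ otherwise. Given the coins, the earlier data and $X_t$, the vector $z_t$ is determined and $\varepsilon_t=Y_t-g(X_t)$ is $2$-sub-Gaussian. There are at most $2H(2T)^d$ learners. A union bound thus gives an event $\mathcal E$, of probability at least $1-1/T$, on which $\|\sum_sz_s\varepsilon_s\|_{\Sigma^{-1}}\le C\sqrt{\ln T}$ for all learners at all times.

Suppose the learner has depth at least $k^*_\ell$. On its cell we can write $g=\phi^\top\theta+e$ with $|e|\le a_\ell/\ln T$. The polynomial $\phi^\top\theta$ is bounded by 2 on the rescaled cell, so $\|\theta\|_2\le C$ by equivalence of norms. We have
$$\hat\theta-\theta=\Sigma^{-1}\Big(\sum_sz_s\varepsilon_s+\sum_sz_se(X_s)-\theta\Big).$$
Since $\Sigma\succeq\sum_sz_sz_s^\top$, the middle sum has $\Sigma^{-1}$-norm at most $\sqrt{n_\ell}\,a_\ell/\ln T\le C\sqrt{\ln T}$.

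When the learner predicts at $x$, we have $\|\phi(x)\|_{\Sigma^{-1}}\le a_\ell/\ln T$. By Cauchy–Schwarz, its prediction is within $Ca_\ell/\sqrt{\ln T}\le a_\ell/2$ of $g(x)$. ∎

## C. Proofs of the Upper Bounds

### C.1 Counting Cells

**Proof of Lemma 5.2.** The density and margin conditions give
$$\operatorname{vol}\{0<|g|\le\delta\}\le C\delta^\alpha\quad\text{for all }\delta>0.\tag{1}$$

Let $Q$ be the closure of a cell being counted. Put $b=\max_Q|g|$ and $\eta=\eta(h)\le a/16$. On $Q$, the function $g$ is within $\eta$ of a polynomial bounded by $b+\eta$. By equivalence of norms, this polynomial is $C(b+\eta)/h$-Lipschitz on $Q$. Hence there is a constant $c_0\in(0,1)$ such that
$$|g(x)-g(y)|\le2\eta+(b+\eta)/256\quad\text{for all }x,y\in Q\text{ with }\|x-y\|_\infty\le c_0h.\tag{2}$$
Call $Q$ *flat* if $b\le16a$, and *steep* otherwise.

*Step 1: flat cells.* Suppose a flat cell contains a point with $|g|>a/2$. By (2), we have $0<|g|\le16a$ on a subcube of side $c_0h$. By (1), there are at most $Ca^\alpha h^{-d}$ such cells. In the tie-free case, almost every point of every flat cell satisfies $0<|g|\le16a$, and the same bound follows.

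If $r=0$, the approximating polynomial is constant, so $b\le a+2\eta$ and no cell is steep. Assume from now on that $r\ge1$.

*Step 2: from steep cells to lines.* On an axis-parallel line, call a closed dyadic segment $I$ of length $h$ *marked* if
$$\max_I|g|-\min_I|g|\ge\frac{\max(\max_I|g|,\,16a)}{2d}.\tag{3}$$

A steep cell contains a point with $|g|\le a<b/16$ and a point with $|g|=b$. By (2), it contains subcubes $S$ and $S+\tau$ of side $c_0h$ such that $|g|\le b/4$ on $S$ and $|g|\ge3b/4$ on $S+\tau$.

For $x\in S$, move from $x$ to $x+\tau$ one coordinate at a time, in a fixed order. The path stays in $Q$, and some step increases $|g|$ by at least $b/(2d)$. The segment of $Q$ that contains this step is marked. One direction $i$ works for a subset of $S$ of volume at least $(c_0h)^d/d$. So the lines in direction $i$ that cross $Q$ in a marked segment have $(d-1)$-dimensional measure at least $(c_0h)^{d-1}/d$. Therefore
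$$\#\{\text{steep cells}\}\le Ch^{1-d}\sum_{i=1}^d\int_{\text{lines in direction }i}\#\{\text{marked segments on the line}\}.\tag{4}$$
For $d=1$, the integral is over a single line of measure one.

*Step 3: one line.* Let $G:[0,1]\to[-1,1]$ be the restriction of $g$ to a line. Call a closed dyadic interval *tame* if $G'$ has at most $r-1$ zeros in it.

Consider an interval of length $w$ that is not tame. By Rolle's theorem, each of $G',\dots,G^{(r)}$ vanishes somewhere in it. Thus $|G^{(r)}|\le2Lw^{\beta-r}$ on the interval. Integrating $r$ times shows that the oscillation of $G$ there is at most $2Lw^\beta$.

A marked segment has oscillation at least $8a/d>2Lh^\beta$, so it is tame. Let $J$ be a maximal tame dyadic interval that contains a marked segment, and let $w\ge h$ be its length. Distinct such intervals have disjoint interiors. They have two further properties.

- **Each $J$ contains few marked segments.** On $J$, the function $G$ has at most $r-1$ critical points and at most $r$ zeros, so $|G|$ has at most $2r$ monotone pieces. The total variation of $\ln(a+|G|)$ on $J$ is therefore at most $2r\ln(1+1/a)\le C\ln(2/h)$. By (3), each marked segment contributes at least $1/(4d)$ to this variation. So $J$ contains at most $C\ln(2/h)$ marked segments.

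- **If $w<1$, then $G$ is small on $J$.** The parent of $J$ is not tame, so $G$ oscillates by at most $2L(2w)^\beta$ on $J$. By (3), $|G|\le4dL(2w)^\beta$ on the marked segment. Hence $|G|\le C_1w^\beta$ on all of $J$, for a constant $C_1$. Moreover, $G\ne0$ on $J$ except at finitely many points.

Let $\lambda_w$ be the length of $\{0<|G|\le C_1w^\beta\}$. By the second property, there are at most $\lambda_w/w$ intervals $J$ of length $w<1$. By the first, the line has at most
$$C\ln(2/h)\Big(1+\sum_w\lambda_w/w\Big)$$
marked segments, where $w$ ranges over the dyadic lengths in $[h,1)$.

*Step 4: integration.* By Fubini's theorem and (1), the integral of $\lambda_w$ over the lines in one direction is at most $Cw^{\alpha\beta}$. Also, $\sum_ww^{\alpha\beta-1}\le k\max(1,h^{\alpha\beta-1})$. Substituting into (4), the number of steep cells is at most
$$Ch^{1-d}\max(1,h^{\alpha\beta-1})\ln^2(2/h)=Ch^{-D}\ln^2(2/h).\qquad∎$$

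### C.2 Bounding the Errors of One Level

**Proof of Lemma 5.3.** Condition on the data and on the coins of the earlier levels. This fixes the stream of level $\ell$, whose rounds we index by positions $1,\dots,V_\ell$.

*Epoch $k$* consists of the positions at which the main learner has depth $k$. On $\mathcal E$, errors occur only in the at most $H$ epochs with $k<k_\ell^*$, by Fact A.2 and Lemma 5.1. We classify any errors in other epochs as early.

Fix an epoch $k<k^*_\ell$. Whether it starts at position $s_0$ is determined by the coins before $s_0$, and we condition on these coins as well.

Consider a *virtual run* in which the depth-$k$ learners start from their states at $s_0$ and process all positions $s\ge s_0$, receiving a label whenever they abstain. This run does not use the remaining coins. It agrees with the actual main learners until the epoch ends.

Call a position *wrong* if the virtual learner predicts there and misses $g$ by more than $2a_\ell$. Every error in the epoch occurs at a wrong position. Call a wrong position $s$ *late* if at least $n_\ell$ earlier wrong positions lie in the same cell of depth $k^*_\ell$, and *early* otherwise. Each such cell has at most $n_\ell$ early positions in the epoch, which proves the first claim.

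For a late position $s$, let $s^-$ be the wrong position that comes $n_\ell$ places before it in its cell. The map $s\mapsto s^-$ is injective and does not depend on the remaining coins.

Suppose that $\mathcal E$ holds, that $\xi_{\ell,s^-}=1$, and that the epoch includes position $s$. The depth-$k_\ell^*$ learner of this cell is then active at the $n_\ell+1$ wrong positions from $s^-$ to $s$. It abstains at most $n_\ell$ times, so it predicts at one of them. That prediction is within $a_\ell/2$ of $g$, so it differs from the main prediction by more than $a_\ell$. An alarm is therefore raised no later than $s$, and the epoch has no error at $s$ or afterwards.

It follows that, on $\mathcal E$, the number of late errors in the epoch is at most the number of leading zeros in the sequence $(\xi_{\ell,s^-})$, ordered by $s$. These coins are conditionally independent, and each equals 1 with probability at least $\pi=\min(1,m_\ell/V_\ell)$. The expected number of leading zeros is at most $(1-\pi)/\pi\le V_\ell/m_\ell$. Summing over the epochs and using $m_\ell=Ba_\ell$ completes the proof. ∎

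### C.3 Concluding the Proof of Theorem 4.2

Set
$$\bar a=\max\big(T^{-u\zeta},\,2H/B\big).$$
Since $1-(1+\alpha)u\zeta=\zeta$ and $1+\alpha\ge\kappa\ge1$,
$$T\bar a^{1+\alpha}=\tilde O(T^\zeta+T/B^\kappa),\qquad \bar a^{-1/u}\le T^\zeta.\tag{5}$$
If $\bar a>1/2$, the theorem follows from (5) and $\mathrm{Reg}(T)\le T$. Otherwise, let $\bar\ell$ be the last level with $a_{\bar\ell}\ge\bar a$. We have $u\zeta\le\beta/(2\beta+d)<\min(\beta,1/2)$. Hence $a_{\bar\ell}<2\bar a$, and $k^*_\ell\le H$ for all $\ell\le\bar\ell$.

For $j\le\bar\ell$, let $N_j$ be the number of depth-$k_j^*$ cells that meet the band $\{4a_j<|g|\le8a_j\}$. In the tie-free case, let $N_j$ count the cells that meet $\{|g|\le8a_j\}$ instead. By minimality of $k_j^*$, we have $2^{-k_j^*}\ge c(a_j/\ln T)^{1/\beta}$. Lemma 5.2 with $a=8a_j$ therefore gives a factor $\Gamma=\tilde O(1)$ such that
$$N_j\le\Gamma a_j^{-D/\beta},\qquad a_jn_jN_j=\tilde O(a_j^{-1/u})=\tilde O(T^\zeta).\tag{6}$$

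**Fact C.1.** *Let $\ell\le\bar\ell$ and $k\le k_\ell^*$. Consider a set of rounds with $8\bar a<|g(X_t)|\le8a_\ell$ that has at most $Hn_\ell$ members in each depth-$k$ cell. Its total regret is $\tilde O(T^\zeta)$.*

*Proof.* Each of these rounds lies in the band of some $j\in[\ell,\bar\ell]$. Since $k\le k_j^*$, at most $N_j$ cells of depth $k$ meet that band. As $n_\ell\le n_j$, the regret is at most $\sum_j8a_jHn_jN_j$, and (6) applies. ∎

**Decomposition.** The complement of $\mathcal E$ contributes at most 1 to the regret. By the margin condition, the rounds with $|g(X_t)|\le8\bar a$ contribute at most $C_0T(8\bar a)^{1+\alpha}$, which is covered by (5).

Consider any other round. By Fact A.1, it cannot pass level $\bar\ell$ without an error. If it has positive regret, then one of the following happens at some level $\ell\le\bar\ell$ that it reaches with no earlier error. In each case $|g(X_t)|\le8a_\ell$.

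1. *An alarm is raised.* This happens at most $H$ times per level.

2. *A learner of depth at most $k_\ell^*$ abstains.* Apply Lemma 5.1 and Fact C.1 to each level and depth. The total cost is $\tilde O(T^\zeta)$.

3. *A learner of depth greater than $k_\ell^*$ abstains.* On $\mathcal E$, such a learner is never a main learner. At each of these depths, at most $m_\ell+\sum_s\xi_{\ell,s}$ learners are activated, and this quantity has expectation at most $m_\ell(2+\ln T)$. The expected cost at level $\ell$ is at most $8a_\ell n_\ell Hm_\ell(2+\ln T)=\tilde O(B)$.

4. *Level $\ell$ makes an error.*

It remains to bound the cost of case 4.

**General instances.** By Lemma 5.3 and Fact C.1, early errors cost $\tilde O(T^\zeta)$. By Lemma 5.3 and $V_\ell\le T$, late errors cost at most $8HT/B$ per level in expectation. This proves the first bound of the theorem.

**Tie-free instances.** Let $U_\ell$ be the number of rounds whose first error occurs at level $\ell$. Put $w_\ell=a_\ell\,\mathbb E[U_\ell\mathbf 1_{\mathcal E}]$ and $w=\max_{\ell\le\bar\ell}w_\ell$. Case 4 costs at most $8Hw$. Let $a_B=(\Gamma/B)^u$.

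We first show by induction that, on $\mathcal E$, a level $\ell\le\bar\ell$ with $a_\ell\ge a_B$ makes no errors. Suppose the earlier levels make none. By Fact A.1, the stream of level $\ell$ meets at most $N_\ell$ cells of depth $k_\ell^*$. By (6) and $a_\ell\ge a_B$, we have $N_\ell\le\lfloor m_\ell\rfloor$. The quota in step 1 therefore activates the learner of each of these cells on its first visit. Whenever step 5 is reached, that learner has predicted within $a_\ell/2$ of $g(X_t)$, and by Fact A.2 and step 3 the main prediction is within $a_\ell$ of it. So there is no error, and $w_\ell=0$.

Now let $\ell\le\bar\ell$ with $a_\ell<a_B$. A round that reaches level $\ell$ either has $|g(X_t)|\le8a_\ell$ or had an earlier error. Since ties have probability zero and $\sum_{j<\ell}1/a_j\le1/a_\ell$,
$$\mathbb E[V_\ell]\le C_0T(8a_\ell)^\alpha+\sum_{j<\ell}\frac{w_j}{a_j}+T\Pr(\mathcal E^c)\le CTa_B^\alpha+\frac w{a_\ell}+1.$$
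On $\mathcal E$, at most $Hn_\ell N_\ell$ of the first errors at level $\ell$ are early. By Lemma 5.3, (6) and $a_\ell\ge2H/B$,
$$w_\ell\le\tilde O(T^\zeta)+\frac HB\Big(CTa_B^\alpha+1\Big)+\frac w2 .$$
Taking the maximum over $\ell$ gives $w=\tilde O(T^\zeta+T/B^{1+\alpha u})$. This proves the second bound. ∎

### C.4 The Upper Bound in Theorem 4.1

Take $B=0$ and start from the depths $k_\ell=\min(k_\ell^*,H)$. Only main learners are ever activated, and no alarm is raised.

Repeat the decomposition above with $\bar a=T^{-u\zeta}$. On $\mathcal E$, no level $\ell\le\bar\ell$ makes an error, so only case 2 occurs. The regret is $\tilde O(T^\zeta)$. ∎

## D. Proofs of the Lower Bounds

### D.1 The Instances

Let $q=1/\alpha$ if $\alpha\beta\le1$ or $1/\alpha$ is an integer, and let $q=1$ otherwise. Then $q\ge1$ and $q\alpha\le1$.

The context has independent coordinates. The first has distribution function $F(y)=(y+y^{q\alpha})/2$, and the others are uniform. The density is at least $1/2$, and it is uniform when $q=1/\alpha$. Since $F$ is concave, an interval of length $y$ in the first coordinate has probability at most $y^{q\alpha}$.

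Fix a small constant $c_*>0$. For $a\in(0,1/4]$, put
$$s=a^{1/q},\qquad h=a^{1/\beta},\qquad g_0(x)=c_*(s+x_1)^q\ge c_*a.$$
If $q$ is an integer or $\gamma\le q$, then $g_0$ is $\gamma$-Hölder with constant at most $Cc_*$, uniformly in $a$. This holds for $\gamma=\beta$, and it holds under each of the three hypotheses of Theorem 4.3. Moreover, $\Pr(g_0(X)\le\delta)\le(\delta/c_*)^\alpha$.

Let $\psi$ be a smooth radial function with values in $[0,1]$. We require that it equal 1 on the ball of radius $1/6$, vanish outside the ball of radius $1/3$, and have nonzero gradient wherever it equals $1/2$.

We now define regions $\Omega_1,\dots,\Omega_N$ with disjoint interiors, cores $K_j\subset\Omega_j$, and functions $g_\sigma$ for $\sigma\in\{0,1\}^N$.

**Case $\alpha\beta\le1$.** Here $h\le s=a^\alpha$. Let the $\Omega_j$ be $N=\lfloor s/h\rfloor\lfloor1/h\rfloor^{d-1}$ cubes of side $h$ in the slab $\{x_1\le s\}$, with centers $z_j$. Set
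$$\psi_j(x)=\psi\big((x-z_j)/h\big),\qquad K_j=\{\psi_j=1\},\qquad g_\sigma=g_0\Big(1-2\sum_j\sigma_j\psi_j\Big).$$

To check the margin condition, consider a cube with $\sigma_j=1$. There, $|g_\sigma|\le\delta$ implies $|1-2\psi_j|\le\delta/(c_*a)$. By the gradient condition and $\alpha\le1$, this holds on a fraction at most
$$C\min\big(1,\delta/(c_*a)\big)\le C\big(\delta/(c_*a)\big)^\alpha$$
of the cube. The cubes have total volume at most $a^\alpha$, and $g_\sigma=g_0$ outside those with $\sigma_j=1$. Hence $\Pr(|g_\sigma(X)|\le\delta)\le C(\delta/c_*)^\alpha$.

**Case $\alpha\beta>1$.** Write $x=(x_1,x')$. Take $N=\lfloor1/h\rfloor^{d-1}$ cubes $Q_j\subset[0,1]^{d-1}$ of side $h$, with centers $z_j$. Set $\Omega_j=[0,1]\times Q_j$ and
$$\psi_j(x)=\psi\big((x'-z_j)/h\big),\qquad K_j=\{x_1\le s,\ \psi_j=1\},\qquad g_\sigma=g_0-3^qc_*a\sum_j\sigma_j\psi_j.$$
For $d=1$, this means $N=1$ and $\psi_1\equiv1$.

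For $q\ge1$ we have $|(s+y)^q-(s+y')^q|\ge|y-y'|^q$. So for each fixed $x'$, the set $\{x_1:|g_\sigma|\le\delta\}$ is an interval of length at most $(2\delta/c_*)^{1/q}$. Hence $\Pr(|g_\sigma(X)|\le\delta)\le(2\delta/c_*)^\alpha$.

**Common properties.** In both cases, the derivatives of $g_\sigma-g_0$ of each order $i\le r+1$ are bounded by $Cc_*ah^{-i}$. In the first case, this uses that the $i$-th derivative of $g_0$ is at most $Cc_*as^{-i}\le Cc_*ah^{-i}$ on the slab. Interpolating between the orders $r$ and $r+1$, the $\beta$-Hölder constant of $g_\sigma-g_0$ is at most $Cc_*ah^{-\beta}=Cc_*$.

Choose $c_*$ so small that all the Hölder constants above sum to at most $L$, that $|g_\sigma|\le1/4$, and that $|g_\sigma-g_0|\le a$. Instance $\sigma$ has Bernoulli rewards with $f_1=1/2$ and $f_2=1/2-g_\sigma$.

For large $C_0$, all these instances lie in $\mathcal P^\circ(\beta,\alpha)$. Under the hypotheses of Theorem 4.3, the instance $\sigma=0$ also lies in $\mathcal P^\circ(\gamma,\alpha)$. Furthermore:

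- If $\sigma_j=0$, then $g_\sigma\ge c_*a$ on $\Omega_j$.
- If $\sigma_j=1$, then $g_\sigma\le-c_*a$ on $K_j$.
- We have $N\ge ca^{-D/\beta}$, and the cores have a common probability $\mu\ge ca^{\alpha+D/\beta}$.

### D.2 A Two-Point Bound

Let $\mathrm{Reg}_j(\sigma)$ be the regret of a fixed policy, on instance $\sigma$, from the rounds with $X_t\in\Omega_j$.

**Lemma D.1.** *Suppose $T\mu a^2\ge1$. Let $\sigma$ and $\sigma'$ differ only in that $\sigma_j=0$ and $\sigma'_j=1$. Then $\mathrm{Reg}_j(\sigma)\ge c_*/(200a)$ or $\mathrm{Reg}_j(\sigma')\ge c_*aT\mu/8$.*

*Proof.* Let $Z$ count the pulls of arm 2 in $\Omega_j$, and let $W$ count the contexts that fall in $K_j$. If the first inequality fails, then $\mathbb E_\sigma Z\le1/(200a^2)$.

By the chain rule, the KL divergence between the laws of the history under $\sigma$ and $\sigma'$ is at most $6a^2\,\mathbb E_\sigma Z\le0.03$. By Pinsker's inequality, their total variation distance is at most $1/8$.

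Markov's inequality gives $\Pr_\sigma(Z>T\mu/4)\le1/50$. Chebyshev's inequality gives $\Pr_\sigma(W<T\mu/2)\le4/(T\mu)\le1/4$. So under $\sigma'$, with probability at least $1/2$, both $Z\le T\mu/4$ and $W\ge T\mu/2$ hold. On this event arm 1 is pulled at least $T\mu/4$ times in $K_j$, and each such pull costs at least $c_*a$. ∎

### D.3 Concluding the Proofs of Theorems 4.1 and 4.3

Note that $N/a\ge ca^{-1/u}$ and $\mu a^2\ge ca^{1/(u\zeta)}$.

**Lower bound in Theorem 4.1.** Take $a=CT^{-u\zeta}$ with $C$ large enough that $T\mu a^2\ge1$. Lemma D.1 gives $\mathrm{Reg}_j(\sigma)+\mathrm{Reg}_j(\sigma')\ge c_*/(200a)$ for every pair that differs only in coordinate $j$. Sum over $j$ and average over $\sigma$. Some instance then has regret at least $c_*N/(400a)\ge cT^\zeta$. ∎

**Proof of Theorem 4.3.** Take $a=c_1B^{-u}$, with $c_1\le1/4$ small enough that $c_*N/(200a)>B$. There is a constant $c_2>0$ such that $T\mu a^2\ge1$ whenever $B\le c_2T^\zeta$.

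Suppose first that $B\le c_2T^\zeta$. The regret on the instance $\sigma=0$ is at most $B$, so $\mathrm{Reg}_j(0)<c_*/(200a)$ for some $j$. By Lemma D.1, the instance whose only nonzero coordinate is $j$ has regret at least
$$cTa\mu\ge cTa^{1/u+\alpha}\ge cT/B^\kappa.$$

If instead $B>c_2T^\zeta$, then $T/B^\kappa\le CT^{1-\kappa\zeta}=CT^{u\zeta}\le CT^\zeta$. In both cases, combining with the lower bound of Theorem 4.1 proves the claim. ∎

## E. Proof of Corollary 4.4

For part 1, Theorem 4.2 gives regret $\tilde O(T^\zeta+\sqrt T)$. The inequality $\zeta\ge1/2$ is equivalent to $\alpha\beta\le D$, which is equivalent to $\alpha\beta\le\max(1/2,d-1)$.

For the other parts, fix $\alpha$ and regard $\zeta$ and $\kappa$ as functions of $u$. Since $D/\beta=\max\big((d-1)/\beta,\ d/\beta-\alpha\big)$, the index $u$ is continuous and nondecreasing in $\beta$. It ranges over $(0,u_\gamma]$ as $\beta$ ranges over $(0,\gamma]$. Define
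$$\rho(u)=\frac{1-\zeta(u)}{\kappa(u)}=\frac{1+\alpha}{1/u+1+2\alpha+\alpha(1+\alpha)u},$$
and consider the condition
$$\zeta(u_\gamma)\ge\rho(u)\quad\text{for all }u\le u_\gamma.\tag{7}$$
By Theorem 4.2 with $B=T^{\zeta(u_\gamma)}$, condition (7) implies that adaptation is free on $(0,\gamma]$. By Theorem 4.3, it is also necessary when $1/\alpha$ is an integer.

The function $\rho$ increases up to $u^*=1/\sqrt{\alpha(1+\alpha)}$ and decreases afterwards. Also, $\rho(u)/\zeta(u)=(1+\alpha)u/(1+\alpha u)\le1$ for $u\le1$. Hence (7) holds whenever $u_\gamma\le u^*$. If $\alpha\le(\sqrt5-1)/2$, then $u^*\ge1$, which proves part 2.

For $\alpha=1$, we have $u^*=1/\sqrt2$ and $\rho(u^*)=6-4\sqrt2$. So (7) holds exactly when $1/(1+2u_\gamma)\ge6-4\sqrt2$, that is, when $u_\gamma\le(1+2\sqrt2)/4$. Finally, $u_\gamma=\gamma/d$ for $\gamma\le1$ and $u_\gamma=\gamma/(\gamma+d-1)$ for $\gamma\ge1$. Solving for $\gamma$ gives part 3. ∎
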